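\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\bar\alpha}

\begin{document}
\title{Task Replication for Vehicular Cloud with Correlated Failures: The Minimax Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicular cloud protects a deadline-constrained task by sending replications of it to up to $B$ vehicles. Learning algorithms for this problem assume that replications fail independently, although they share one requesting vehicle and one backhaul. This paper determines the minimax regret exponent when failures are coupled by an arbitrary unobserved state. Vehicles appear and disappear arbitrarily, and each has a $D$-dimensional context. The conditional completion probability is $\alpha$-H\"older in the context, in $r$-th mean over the hidden state. We prove that the minimax regret over $T$ tasks, against the exactly optimal decisions, is
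\[
T^{\frac{\ba+D}{2\ba+D}+o(1)},\qquad \ba=\alpha\min\{1,r/B\}.
\]
Correlation therefore leaves the exponent unchanged if and only if $r\ge B$. In that case, learning the best set of $B$ correlated vehicles has the same exponent as learning the best single vehicle. The upper bound is attained by an algorithm called CORE-V (COrrelation-robust REplication for Vehicular cloud), which observes one delayed bit per task. The lower bound holds even when every replication is observed immediately.
\end{abstract}

\section{Introduction}
In Vehicular Cloud Computing (VCC), a roadside unit (RSU) receives tasks from task vehicles (TaVs) and has them executed on passing server vehicles (SeVs). Any one SeV may miss the deadline, so the RSU sends the task to several, and the task succeeds if one result returns in time. Chen and Xu \cite{CX} posed the choice of SeVs as a contextual-combinatorial multi-armed bandit (CC-MAB). Their algorithm DATE-V learns the completion probability of a single replication as an $\alpha$-H\"older function of a $D$-dimensional context. Its regret is $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$.

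That analysis computes the failure probability of a task as the product of the failure probabilities of its replications. Yet the uncertainty in the delay model of \cite{CX} is partly common to all replications. When the TaV takes an unexpected turn, several results are late together. The value of an extra replication depends on whether it fails in the same circumstances as the others. This paper asks how fast an RSU can learn that.

There are three difficulties. First, individual completion probabilities no longer determine the best decision, and relying on them causes linear regret. Second, the unknown reward is a function of $B$ contexts. Discretizing its domain gives regret $\tilde O(T^{(\alpha+BD)/(2\alpha+BD)})$, whose exponent tends to one as the budget $B$ grows. Third, the RSU cannot choose its experiments freely. It can use only the vehicles that are present, and it can afford to repeat only nearly optimal decisions. Our contributions are the following.

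1) We model correlation by a hidden state with an unknown distribution on an arbitrary space. We show that the task failure probability has a multiscale expansion whose approximation rate is governed by $\ba=\alpha\min\{1,r/B\}$, where $r$ is the order of the mean in which the H\"older condition holds.

2) We design CORE-V and prove that its regret is $T^{(\ba+D)/(2\ba+D)+o(1)}$, for any number of volatile vehicles and for polynomially long feedback delays. For example, let $\alpha=1$, $D=2$, $B=4$ and $r\ge4$. The exponent is then $3/4$, compared with $9/10$ for discretization and with the $4/5$ that DATE-V guarantees under independence. The main step is to show that every long enough sequence of sparse vectors has a member that is nearly a combination of its predecessors, with coefficients of subpolynomial total size.

3) We prove a matching lower bound for every $B,D,\alpha$ and $r$. This establishes a phase transition at $r=B$.

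Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:alg} presents CORE-V and its guarantee, Section \ref{sec:lower} the lower bound, and Section \ref{sec:conc} the conclusion. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
Bandit formulations of vehicular task replication appear in \cite{CX,Sun}, and CC-MAB with volatile arms is developed in \cite{CXL}. For Lipschitz contexts, Nika, Elahi and Tekin \cite{Nika} obtain the exponent $(\bar D+1)/(\bar D+2)+\epsilon$, where $\bar D\le D$ depends on the instance. These algorithms observe each selected arm and evaluate a decision from the means of its arms. They do not apply when the reward depends on an unknown correlation.

Correlated outcomes with an at-least-one reward have been studied for ranking. The closest model is that of Slivkins, Radlinski and Gollapudi \cite{SRG}, who consider correlated clicks on a metric space. Their regret, like that of \cite{Pasteris}, is measured against about $1-1/e$ times the optimum. For the exact optimum, Simchowitz, Jamieson and Recht \cite{SJR} show by a parity construction that essentially all subsets of a finite arm set may have to be tried. Our lower bound embeds their construction in the context space. The exponent $(\alpha+BD)/(2\alpha+BD)$ follows from treating a whole decision as one point of a metric space \cite{Slivkins}. For a single arm, $(\alpha+D)/(2\alpha+D)$ is classical \cite{Kleinberg,Slivkins}. Delayed feedback with a fixed arm set is treated in \cite{Joulani,Liu}.

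Our expansion is of the sparse-grid type \cite{BG}, and truncating it gives a misspecified linear bandit. In dimension $d$, the approximation error of such a bandit can be amplified by about $\sqrt d$ \cite{LSW}, which would destroy the rate. Maran and Szepesv\'ari \cite{MS} reduce the amplification for product kernels offline and for Mat\'ern kernels online. We need to control it along an arbitrary sequence of decisions. CORE-V takes its levels from Auer \cite{Auer} and its estimator from optimal recovery \cite{Donoho}. The counting argument in Appendix \ref{app:upper} follows Russo and Van Roy \cite{RVR}.

\section{System Model}\label{sec:model}
\subsection{Vehicular Cloud with a Hidden Common State}
Tasks $t=1,\dots,T$ arrive at an RSU. Task $t$ comes with a budget $b^t\le B$ and a finite set $\mathcal V^t$ of possible replications. Each $v\in\mathcal V^t$ has a context $\phi^t_v\in\Phi=[0,1]^D$. The sequence of budgets, sets and contexts is arbitrary. It is fixed in advance and revealed one task at a time.

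Each task also has a \emph{hidden state} $\omega^t$, which may describe the future trace of the TaV and the load on the backhaul. It is drawn from an unknown distribution on an arbitrary measurable space and is never observed. The quality $q^t_v\in\{0,1\}$ indicates whether replication $v$ would meet the deadline. Given $\omega^t$, the qualities are independent, with
\[
\Pr\{q^t_v=1\mid\omega^t\}=\mu(\phi^t_v,\omega^t)
\]
for an unknown function $\mu$. Different tasks are independent. We write $\|\cdot\|_{L^r}$ for the $L^r$ norm over $\omega$.

\begin{assumption}[H\"older Condition in $r$-th Mean]\label{ass}
There are known $L>0$, $\alpha\in(0,1]$ and $r\in[1,\infty]$ such that
\[
\|\mu(\phi,\cdot)-\mu(\phi',\cdot)\|_{L^r}\le L\|\phi-\phi'\|_2^\alpha\qquad\text{for all }\phi,\phi'\in\Phi .
\]
\end{assumption}

\textbf{Remark}: The model of \cite{CX} is the case where $\mu$ does not depend on $\omega$. For a correlated example, suppose that a replication succeeds when a private jitter of bounded density is below a slack $s(\phi,\omega)$. If $s$ is Lipschitz in $\phi$, and its Lipschitz constant has a finite $r$-th moment, then Assumption \ref{ass} holds with $\alpha=1$. No regularity in $\omega$ is required.

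\subsection{Problem Formulation}
The RSU selects $\mathcal A^t\subseteq\mathcal V^t$ with $|\mathcal A^t|\le b^t$ and pays $\eta\ge0$ per replication. For a tuple $x=(\phi_1,\dots,\phi_b)$ with $0\le b\le B$, the failure probability is
\begin{equation}\label{eq:f}
f(x)=\E\prod_{i=1}^b\big(1-\mu(\phi_i,\omega)\big).
\end{equation}
Let $x_{\mathcal A}$ list the contexts of $\mathcal A$ in a fixed order, and put $x^t=x_{\mathcal A^t}$. The expected reward is $u(\mathcal A)=1-f(x_{\mathcal A})-\eta|\mathcal A|$, and the regret is
\[
R(T)=\E\sum_{t=1}^T\Big(\max_{\mathcal A\subseteq\mathcal V^t,\,|\mathcal A|\le b^t}u(\mathcal A)-u(\mathcal A^t)\Big).
\]
The only feedback is the failure bit $y^t=\prod_{v\in\mathcal A^t}(1-q^t_v)$. It is available for tasks $t'>t+\tau$, where $\tau\in\{0,\dots,T\}$ is known. Since $y^t$ is settled at the deadline, any bound on the number of arrivals within one deadline can serve as $\tau$. Throughout, $B,D,\alpha,r,L,\eta$ are fixed, and constants may depend on them.

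Individual completion probabilities do not suffice in this model. Let $D=1$, $b^t=2$ and $\eta=0$. Let $\omega$ be Bernoulli with mean $2/3$, and let $\mu(\phi,\omega)=(1-\phi)\omega+\phi(1-\omega)$. Offer three SeVs with contexts $0,0,1$. The greedy oracle of \cite{CX} selects the first two and succeeds with probability $2/3$. The first and third together always succeed. That oracle therefore has regret $T/3$.

\section{CC-MAB for Correlated Task Replication}\label{sec:alg}
\subsection{Multiscale Representation of the Failure Probability}
Put
\[
\ba=\alpha\min\{1,r/B\},\quad L_1=\max\{1,LD^{\alpha/2}\},\quad j_{\max}=\lceil\alpha^{-1}\log_2T\rceil,\quad \zeta=BL_1/T .
\]
Consider the nested partitions of $\Phi$ into hypercubes of side $2^{-j}$, $j\ge0$. For $\bj=(j_1,\dots,j_b)$, a \emph{$\bj$-box} is a product of $b$ such hypercubes, the $i$-th having side $2^{-j_i}$. There are $2^{D|\bj|}$ of them, where $|\bj|=\sum_ij_i$. Give every triple $(b,\bj,\text{box})$ its own coordinate, and let $\chi_\bj(x)$ be the unit vector of the $\bj$-box that contains $x$. The feature vector of $x\in\Phi^b$ is
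\[
\psi(x)=L_1^B\sum_{\bj\in\{0,\dots,j_{\max}\}^b}2^{-\ba|\bj|}\chi_\bj(x).
\]

\begin{proposition}[Multiscale Representation]\label{prop:rep}
Under Assumption \ref{ass}, there is $\theta$ with $\|\theta\|_\infty\le1$ such that $|f(x)-\langle\theta,\psi(x)\rangle|\le\zeta$ for all $x$.
\end{proposition}
\begin{proof}See Appendix \ref{app:rep}.\end{proof}

Only $\tilde O(\epsilon^{-D/\ba})$ coordinates have weight above $\epsilon$. A uniform partition of $\Phi^B$ with accuracy $\epsilon$ would need order $\epsilon^{-BD/\alpha}$ cells.

\subsection{CORE-V with Delayed Feedback}
Given a set $\mathcal H$ of past tasks, CORE-V estimates $f(x)$ by a signed combination $\sum_{i\in\mathcal H}z_iy^i$. By Proposition \ref{prop:rep},
\begin{equation}\label{eq:bias}
\Big|f(x)-\sum_iz_if(x^i)\Big|\le\mathrm{bias}(x,z):=\Big\|\psi(x)-\sum_iz_i\psi(x^i)\Big\|_1+\zeta(1+\|z\|_1).
\end{equation}
The weights solve the convex program
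\begin{equation}\label{eq:width}
\mathrm{width}(x,\mathcal H)=\min_{z\in\R^{\mathcal H}}\big\{\beta\|z\|_2+\mathrm{bias}(x,z)\big\}.
\end{equation}
They depend on the feature vectors and not on the feedback. All ties are broken by fixed rules.

Algorithm \ref{alg} keeps disjoint sets $\Psi_1,\dots,\Psi_K$ of past tasks, and level $k$ aims at accuracy $\epsilon_k=2^{-k}$. A task descends through the levels, discarding poor decisions, until it meets a decision that the current level cannot evaluate. It solves at most $K(|\mathcal V^t|+1)^B$ convex programs, each of size polynomial in $T$.

\begin{algorithm}[htb]
\caption{CORE-V, processing task $t$ (initially all $\Psi_k=\emptyset$)}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal S\gets\{\mathcal A\subseteq\mathcal V^t:|\mathcal A|\le b^t\}$
\For{$k=1,\dots,K$}
\State $\mathcal H\gets\{i\in\Psi_k:i<t-\tau\}$
\If{some $\mathcal A\in\mathcal S$ has $\mathrm{width}(x_{\mathcal A},\mathcal H)>\epsilon_k$} \Comment{\textit{Exploration}}
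\State select $\mathcal A$, add $t$ to $\Psi_k$, and stop
\EndIf
\State $\hat u(\mathcal A)\gets1-\sum_{i\in\mathcal H}z_iy^i-\eta|\mathcal A|$ for $\mathcal A\in\mathcal S$, where $z$ solves \eqref{eq:width} for $x_{\mathcal A}$
\State $\mathcal S\gets\{\mathcal A\in\mathcal S:\hat u(\mathcal A)\ge\max_{\mathcal S}\hat u-2\epsilon_k\}$
\EndFor
\State select any $\mathcal A\in\mathcal S$ and stop at level $K+1$ \Comment{\textit{Exploitation}}
\end{algorithmic}
\end{algorithm}

\subsection{Parameter Design and Regret Analysis}
We must bound how often a level explores. Linear algebra shows that the coarse features of a new decision soon lie in the span of earlier ones. This is not enough, because the neglected fine features are multiplied by $\|z\|_1$. The next statement controls $\|z\|_1$, whatever the order in which decisions appear.

\begin{proposition}[Short Dependencies]\label{prop:dep}
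For every integer $s\ge1$ and every $c\in(0,1)$, the following holds for all large $N$. Let $a_1,\dots,a_n\in[-1,1]^d$ have at most $s$ nonzero entries each, where $dN^c\le n\le N$. Then there are an index $e$ and $z\in\R^{e-1}$ with
\[
\|z\|_1\le N^c,\qquad\Big\|a_e-\sum_{e'<e}z_{e'}a_{e'}\Big\|_1\le1/N .
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:dep}.\end{proof}

The map $\psi$ takes at most $M=(B+1)2^{BDj_{\max}}$ values. We set $K=\lceil\log_2T\rceil$ and $\beta^2=\frac12\ln(2MKT^2)$, so that $\beta^2=O(\log T)$.

\begin{proposition}[Regret Upper Bound]\label{prop:upper}
Under Assumption \ref{ass}, CORE-V with these parameters satisfies
\begin{equation}\label{eq:upper}
R(T)\le T^{o(1)}\max\Big\{T^{\frac{\ba+D}{2\ba+D}},\;T^{1-\ba/D}\tau^{\ba/D}\Big\}.
\end{equation}
The $o(1)$ term is uniform over $\tau$, $\mu$, the distribution of $\omega$, and the sequence of tasks and vehicles.
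\end{proposition}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\textbf{Remark}: The bound also holds if $y^t$ is any fixed, possibly unknown, $[0,1]$-valued function of $\omega^t$ and the tuple of selected qualities. The conditional mean of $y^t$ is then a combination, with coefficients in $[0,1]$, of $2^b$ products of factors $\mu$ or $1-\mu$. The proof of Proposition \ref{prop:rep} applies to each product, so it suffices to multiply $\psi$ and $\zeta$ by $2^B$. This covers coded computation, where a task needs several of its results.

\section{Regret Lower Bound}\label{sec:lower}
We now assume that replications are cheap enough for the whole budget to be worth using.

\begin{proposition}[Regret Lower Bound]\label{prop:lower}
Let $0\le\eta\le2^{-B-1}$. There is $c>0$ such that, for all large $T$ and every policy, some instance satisfying Assumption \ref{ass} has
\[
R(T)\ge c\max\Big\{T^{\frac{\ba+D}{2\ba+D}},\;T^{1-\alpha/D}\tau^{\alpha/D}\Big\}.
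\]
This holds even if the feedback reveals $q^t_v$ for every $v\in\mathcal A^t$.
\end{proposition}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Let $R^*(T)$ be the infimum over policies of the worst-case regret under Assumption \ref{ass}. The two bounds give the main result.

\begin{proposition}[Minimax Exponent]\label{prop:main}
Let $0\le\eta\le2^{-B-1}$ and $\tau\le T^{2\ba/(2\ba+D)}$. With either one-bit or per-replication feedback,
\[
R^*(T)=\begin{cases}T^{\frac{\alpha+D}{2\alpha+D}+o(1)},&r\ge B,\\[2pt] T^{\frac{r\alpha+BD}{2r\alpha+BD}+o(1)},&1\le r<B.\end{cases}
\]
If $r\ge B$, then \eqref{eq:upper} is tight up to $T^{o(1)}$ for all longer delays as well.
\end{proposition}
\begin{proof}
In the stated range of $\tau$, the first term of \eqref{eq:upper} is the larger one, and Proposition \ref{prop:lower} matches it. If $r\ge B$, then $\ba=\alpha$ and both terms match.
\end{proof}

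For $B\ge2$, the exponent obtained by discretizing whole decisions is thus optimal only at $r=1$. The hard instances for $r<B$ have a rare hidden state in which quality changes very quickly with the context. Strong correlation alone does not raise the exponent.

\section{Conclusion}\label{sec:conc}
We determined the minimax regret exponent of task replication when failures share an arbitrary hidden cause. It equals the single-vehicle exponent when the H\"older condition holds in $B$-th mean. With only $r<B$ moments, the context dimension is in effect multiplied by $B/r$. One delayed bit per task suffices in both regimes. The results concern exponents at a fixed budget, and our proof gives no useful explicit bound on the factor $T^{o(1)}$. We also leave open the cost of very long delays when $r<B$, and the case of vehicle arrivals that react to past decisions.

\appendices
\section{Proof of Proposition \ref{prop:rep}}\label{app:rep}
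Let $c_j(\phi)$ be the center of the hypercube of side $2^{-j}$ that contains $\phi$. Define
\[
g_0(\phi,\omega)=1-\mu(c_0(\phi),\omega),\qquad g_j(\phi,\omega)=\mu(c_{j-1}(\phi),\omega)-\mu(c_j(\phi),\omega)\quad(j\ge1).
\]
For every $j\ge0$ we have $|g_j|\le1$ and $\|g_j(\phi,\cdot)\|_{L^r}\le L_12^{-\alpha j}$. Hence $\|g_j(\phi,\cdot)\|_{L^B}\le L_12^{-\ba j}$. For $r\ge B$ this is monotonicity of norms, and for $r<B$ it follows from $|g_j|^B\le|g_j|^r$. H\"older's inequality now gives, for $b\le B$,
\[
\Big|\E\prod_{i=1}^bg_{j_i}(\phi_i,\omega)\Big|\le L_1^B2^{-\ba|\bj|}.
\]
This expectation depends on $x$ only through its $\bj$-box. Define the coordinate of $\theta$ at that box as the expectation divided by $L_1^B2^{-\ba|\bj|}$. Summing over $\bj$ and telescoping each factor gives
\[
\langle\theta,\psi(x)\rangle=\E\prod_{i=1}^b\big(1-\mu(c_{j_{\max}}(\phi_i),\omega)\big).
\]
All factors here and in \eqref{eq:f} lie in $[0,1]$. The difference from $f(x)$ is therefore at most
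\[
\sum_i\E\big|\mu(\phi_i,\omega)-\mu(c_{j_{\max}}(\phi_i),\omega)\big|\le BL_12^{-\alpha j_{\max}}\le\zeta. \tag*{\qedsymbol}
\]

\section{Proof of Proposition \ref{prop:dep}}\label{app:dep}
Notation in this appendix is local. Fix $s$ and $c$, and suppose that there are counterexamples along a sequence $N\to\infty$. Every object below is indexed by this sequence. A nonnegative quantity is \emph{moderate} if it is at most $N^{o(1)}$. It is \emph{negligible} if it is $O(N^{-C})$ for every $C$. The symbols $I,J,J'$ denote nonempty subsets of $\{1,\dots,s\}$. Write
\[
\langle a_e,\theta\rangle=\sum_{i=1}^sa_{e,i}\,\theta_{\pi_i(e)},\qquad|a_{e,i}|\le1,\quad\pi_i(e)\in\{1,\dots,d\}.
\]

The $i$-th summand is easy to predict from earlier indices with the same value of $\pi_i$. The difficulty is that doing so brings in the other summands at those indices. We first pass to a subset on which repeated predictions spread out, so that long products of them have low rank on larger blocks. We then remove these products in order of the number of maps $\pi_i$ they involve. The choice of subset follows the extremal method for finding expanders \cite{KS}, and Lemma \ref{lem:nash} is an inequality of Nash type \cite{Nash}. Projections indexed by subsets are also used in \cite{Opp}, under angle conditions that are not available here.

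\subsection{An Expanding Subset}
Put $\gamma=c/2^{s+1}$ and $\kappa=4^{s+1}(1+\log_2N)$.

\begin{lemma}\label{lem:exp}
There are a nonempty $F\subseteq\{1,\dots,n\}$ and, for each $I$, a number $m_I\in[N^{c/2},N]$ and a partition of $F$ into \emph{$I$-blocks}, with the following properties.

(a) Every $I$-block has at most $m_I$ points. If $J\subseteq I$, the $J$-blocks refine the $I$-blocks. The map $\pi_i$ is constant on each $\{i\}$-block.

(b) If $Z\subseteq F$ has at most $\varepsilon m_I$ points in each $I$-block, then $|Z|\le2\varepsilon^\gamma|F|$.

(c) Let $\nu_J(S)$ be $m_J$ times the number of $J$-blocks that meet $S$. For $S\subseteq F$ and $I=J\cup J'$,
\begin{equation}\label{eq:exp}
|S|\le\kappa\,(|S|/m_I)^\gamma\big(\nu_J(S)+\nu_{J'}(S)\big).
\end{equation}
\end{lemma}
\begin{proof}
For a nonempty set $S$ of indices, join $e,e'\in S$ when $\pi_i(e)=\pi_i(e')$ for some $i\in I$. Let $m_I(S)$ be the size of the largest connected component of this graph. Choose $E$ to maximize $|S|\prod_Im_I(S)^{-\gamma}$. Put $m_I=m_I(E)$, and call the components of $E$ its $I$-blocks.

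Comparison with the full index set gives $|E|\ge nN^{-c/2}\ge dN^{c/2}$. Hence $m_I\ge|E|/d\ge N^{c/2}$. Since $m_J(U)\le m_J$ for every $J$ and every nonempty $U\subseteq E$, maximality also gives
\begin{equation}\label{eq:ext}
|U|\le|E|\,(m_I(U)/m_I)^\gamma .
\end{equation}

Fix $J,J'$ and a power of two $h\in[1,N]$. Consider the sets $S\subseteq E$ with $h\le|S|<2h$ that violate \eqref{eq:exp}. Take a maximal family of them in which no two meet a common $J$-block or a common $J'$-block. The union $U$ of the family has $m_I(U)<2h$. By \eqref{eq:ext}, the number of points in the $J$-blocks and $J'$-blocks that meet $U$ is at most
\[
\sum_S\big(\nu_J(S)+\nu_{J'}(S)\big)\le\kappa^{-1}(m_I/h)^\gamma|U|\le2|E|/\kappa .
\]
Delete these points for each of the at most $4^s(1+\log_2N)$ choices of $(J,J',h)$. The remaining set $F$ has $|F|\ge|E|/2$. By maximality of the families, every violating set contains a deleted point. Intersect all blocks with $F$. Then (a) and (c) hold, and (b) follows from \eqref{eq:ext}.
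\end{proof}

\subsection{Long Products Have Low Rank}
All matrices below are indexed by $F$ in its natural order. Let $P_I(e,e')=1/m_I$ if $e,e'$ share an $I$-block, and $P_I(e,e')=0$ otherwise. This matrix is symmetric and its row sums are at most one. For $v\in\R^F$, let $v_C$ be its restriction to $C$, and put
\[
[v]_I^2=\sum_{I\text{-blocks }C}\|v_C\|_1^2/m_I .
\]
Lemma \ref{lem:exp}(a) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:easy}
\|P_Iv\|_2\le[v]_I\le\|v\|_2,\qquad[P_Jv]_I\le[v]_I\quad(J\subseteq I).
\end{equation}

\begin{lemma}\label{lem:nash}
There is $\kappa_1\ge1$ with $\kappa_1=O(\log N)$ such that, for $v\ge0$ and $I=J\cup J'$,
\[
[P_{J'}v]_J\le\kappa_1[v]_I^{\gamma/2}\|v\|_2^{1-\gamma/2}.
\]
\end{lemma}
\begin{proof}
The squares of the three norms are additive over $I$-blocks. By H\"older's inequality, we may therefore assume that $v\ne0$ is supported on one $I$-block.

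Let $\nu_-\le\nu_+$ be the two numbers $\nu_J(S),\nu_{J'}(S)$. We have $|S|\le\nu_-$, so \eqref{eq:exp} gives $|S|\le2\kappa(\nu_-/m_I)^\gamma\nu_+$. Multiply these two bounds and use $\nu_-\le\sqrt{\nu_-\nu_+}$. With $q=\frac12+\frac\gamma4$, this yields
\begin{equation}\label{eq:exp2}
|S|\le\sqrt{2\kappa}\;m_I^{-\gamma/2}\big(\nu_J(S)\nu_{J'}(S)\big)^q .
\end{equation}

Put $x=P_{J'}v$ and $y=P_Jx$, so that $[x]_J^2=\sum_ex(e)y(e)$. The function $x$ is constant on $J'$-blocks. Give each such block mass $m_{J'}$. Then $x$ has integral at most $\|v\|_1$, and by \eqref{eq:easy} its square has integral at most $\|v\|_2^2$. The same holds for $y$ on the $J$-blocks with mass $m_J$. For $S_{a,b}=\{e:x(e)>a,\ y(e)>b\}$, Markov's inequality gives
\[
\nu_{J'}(S_{a,b})\le\Upsilon(a),\quad\nu_J(S_{a,b})\le\Upsilon(b),\quad\text{where }\Upsilon(a)=\min\{\|v\|_1/a,\ \|v\|_2^2/a^2\}.
\]
Since $\frac12<q<1$, splitting the integral at $a=\|v\|_2^2/\|v\|_1$ gives
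\[
\int_0^\infty\Upsilon(a)^q\,da=\Big(\frac1{1-q}+\frac1{2q-1}\Big)\|v\|_1^{\gamma/2}\|v\|_2^{1-\gamma/2}.
\]
By \eqref{eq:exp2},
\[
[x]_J^2=\int_0^\infty\!\!\int_0^\infty|S_{a,b}|\,da\,db\le O(\sqrt\kappa)\,\big(\|v\|_1/\sqrt{m_I}\big)^\gamma\|v\|_2^{2-\gamma}.
\]
Finally, $\|v\|_1/\sqrt{m_I}=[v]_I$.
\end{proof}

A \emph{letter of type $J$} is a strictly lower triangular matrix $X$ with $|X|\le P_J$ entrywise. A \emph{word} is a formal product of one or more letters, and its type is the union of their types. A word of type $I$ is strictly lower triangular and is block diagonal over the $I$-blocks. Its operator norm and its absolute row sums are at most one.

\begin{lemma}\label{lem:rank}
Let $k=k(N)\to\infty$ with $k\le\ln N$. There is a moderate $\varrho$ such that, for every $I$, every product of $k^2$ words of type $I$ is within $N^{-\sqrt k}$, in operator norm, of a matrix that is block diagonal over the $I$-blocks with block ranks at most $\varrho$.
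\end{lemma}
\begin{proof}
Put $\sigma=(\gamma/2)^s$. Let $A=P_{J_1}\cdots P_{J_l}$ with $J_1\cup\dots\cup J_l=I$. We first show that, for nonzero $v\ge0$,
\begin{equation}\label{eq:sweep}
\|Av\|_2\le\kappa_1^s\,[v]_I^\sigma\,\|v\|_2^{1-\sigma}.
\end{equation}
Let $I_i=J_1\cup\dots\cup J_i$ and $\rho_i=[P_{J_{i+1}}\cdots P_{J_l}v]_{I_i}/\|v\|_2\le1$. If $I_{i+1}=I_i$, then $\rho_i\le\rho_{i+1}$ by \eqref{eq:easy}. Otherwise $\rho_i\le\kappa_1\rho_{i+1}^{\gamma/2}$ by Lemma \ref{lem:nash}, and this case occurs at most $s$ times. Thus $\rho_1\le\kappa_1^s\rho_l^\sigma$. Since $\|Av\|_2\le\rho_1\|v\|_2$, we obtain \eqref{eq:sweep}.

Apply $k$ such matrices in succession to a coordinate vector $v_0$, obtaining $v_1,\dots,v_k$. By \eqref{eq:easy}, $[v_i]_I\le m_I^{-1/2}$. By \eqref{eq:sweep}, the numbers $t_i=\sqrt{m_I}\|v_i\|_2$ satisfy $t_i\le\kappa_1^st_{i-1}^{1-\sigma}$. Since $t_0\le\sqrt N$,
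\[
t_k\le\Theta:=\kappa_1^{s/\sigma}N^{(1-\sigma)^k/2},
\]
and $\Theta$ is moderate. A product of $k$ words of type $I$ is dominated entrywise by a product of $k$ such matrices. Its columns therefore have norm at most $\Theta/\sqrt{m_I}$, and each of its diagonal blocks has Frobenius norm at most $\Theta$.

Let $j=\lceil\Theta^2N^{2/\sqrt k}\rceil$. The $(j+1)$-th singular value of each of these blocks is at most $\Theta/\sqrt j\le N^{-1/\sqrt k}$. Singular values satisfy $\mathsf s_{i+j+1}(XY)\le\mathsf s_{i+1}(X)\,\mathsf s_{j+1}(Y)$. For a product of $k^2$ words, the $(kj+1)$-th singular value of each block is thus at most $N^{-\sqrt k}$. Take $\varrho=kj$.
\end{proof}

\subsection{Prediction Within Blocks}
We use the following terms.
\begin{itemize}
\item A subspace $W\subseteq\R^F$ is \emph{thin of type $J$} if $W=\bigoplus_CW_C$ over the $J$-blocks, with $W_C\subseteq\R^C$ and $\max_C\dim W_C$ moderate.
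\item An \emph{expression} is a formal sum $\sum_Yc_YY$ of words in which three quantities are moderate: the number of words, $\sum_Y|c_Y|$, and the largest rank of a diagonal block of a leftmost letter. The blocks of a letter are those of its own type.
\item A set $G\subseteq F$ is \emph{large} if $|F\setminus G|=o(|F|)$. We write $D_G$ for the coordinate projection onto $G$.
\item For matrices $A,A'$, we write $A\approx A'$ on $W$ if the operator norm of $A-A'$ restricted to $W$ is negligible.
\end{itemize}
The sum and the product of two expressions are expressions. Multiplying an expression by $D_G$ on either side gives an expression with the same word types, because $D_G$ can be absorbed in the first or last letter of each word.

The next proof combines determinant doubling \cite{APS} with a down-weighting of uncertain points as in \cite{He}.

\begin{lemma}\label{lem:local}
Let $W$ be thin of type $I$. There are a large set $G$ and an expression $X$, which is a multiple of one letter of type $I$, such that $D_G\approx X$ on $W$.
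\end{lemma}
\begin{proof}
Let the integer $\varrho\ge1$ be a moderate bound on the dimensions of the $W_C$. Put $\lambda=e^{-\ln^2N}$ and $h=\varrho\ln^3N/m_I$. For large $N$ we have $h\le1$.

Fix an $I$-block $C$. An orthonormal basis of $W_C$ gives vectors $u_e\in\R^\varrho$, $e\in C$, with $\sum_eu_eu_e^\top\preceq\mathrm{Id}$. On $C$, every $w\in W$ has the form $w(e)=u_e^\top\xi$ with $\|\xi\|_2\le\|w\|_2$. Start with $\Sigma=\bar\Sigma=\lambda\,\mathrm{Id}$ and scan $C$ in increasing order. At $e$, let $\bar\Sigma_e$ be the current $\bar\Sigma$, and set
\[
\Lambda_e=u_e^\top\bar\Sigma_e^{-1}u_e,\qquad\varpi_e=h/\max\{h,\Lambda_e\}.
\]
Put $e$ in $G$ if $\Lambda_e\le h$. In either case, add $\varpi_eu_eu_e^\top$ to $\Sigma$. If now $\det\Sigma\ge2\det\bar\Sigma$, reset $\bar\Sigma$ to $\Sigma$.

Define $X(e,e')=\varpi_{e'}u_e^\top\bar\Sigma_e^{-1}u_{e'}$ if $e\in G$ and the term of $e'$ is included in $\bar\Sigma_e$. All other entries are zero. Then $X$ is strictly lower triangular. Since $\bar\Sigma_e\succeq\bar\Sigma_{e'}$,
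\[
|X(e,e')|\le\varpi_{e'}\sqrt{\Lambda_e\Lambda_{e'}}\le h .
\]
So $X$ is a letter multiplied by the moderate number $hm_I$.

During the scan, $\ln\det\Sigma$ grows by at most $\Xi=\varrho\ln(1+1/\lambda)=O(\varrho\ln^2N)$. Hence $\bar\Sigma$ takes $O(\Xi)$ values. The rows of $X$ that use one value span at most $\varrho$ dimensions, so the block ranks are moderate.

Just before a point is added, $\bar\Sigma\preceq\Sigma$ and $\det\Sigma<2\det\bar\Sigma$, which imply $\Sigma\preceq2\bar\Sigma$. A point outside $G$ therefore multiplies $\det\Sigma$ by at least $1+h/2\ge e^{h/4}$. Thus $|C\setminus G|\le4\Xi/h=O(m_I/\ln N)$, and $G$ is large by Lemma \ref{lem:exp}(b).

Finally, for $e\in G$,
\[
|w(e)-(Xw)(e)|=\lambda\,|u_e^\top\bar\Sigma_e^{-1}\xi|\le\sqrt{\lambda h}\,\|w\|_2 .
\]
The other rows of $D_G-X$ vanish, and $\sqrt{N\lambda}$ is negligible.
\end{proof}

\subsection{Eliminating All Types}
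A \emph{filter} is a matrix $D_G+R$, where $G$ is large and $R$ is an expression. A filter has moderate operator norm, and the product of two filters is a filter.

\begin{lemma}\label{lem:ind}
Let $1\le\ell\le s+1$, and let $W_i$ be thin of type $\{i\}$ for $i=1,\dots,s$. There are a filter $Q$ and expressions $R_1,\dots,R_s$ such that $Q\approx R_i$ on $W_i$, and every word of every $R_i$ has a type of size at least $\ell$.
\end{lemma}
\begin{proof}
For $\ell=1$, take $G_i,X_i$ from Lemma \ref{lem:local}. Put $G=\bigcap_iG_i$, $Q=D_G$ and $R_i=D_GX_i$. Now suppose that the lemma holds for some $\ell\le s$ and for all choices of thin spaces.

\emph{Step 1: lengthening the words.} We claim that, for each fixed $j\ge1$, we can arrange that every word of every $R_i$ is a product of $j$ words, each with a type of size at least $\ell$. The case $j=1$ is the hypothesis. Suppose that $Q,R_i$ work for $j$.

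For each word $Y$ of these expressions, choose an index $i(Y)$ in the type of its leftmost letter. Each $\{i(Y)\}$-block lies inside one block of that letter. So the range of $Y$, restricted to an $\{i(Y)\}$-block, has dimension at most the largest block rank of the letter. The number of words is moderate. Adding up these restrictions therefore gives thin spaces $W'_1,\dots,W'_s$ such that the range of each $Y$ lies in $W'_{i(Y)}$.

Apply the hypothesis to these spaces to obtain $Q',R'_1,\dots,R'_s$. If $R_i=\sum_Yc_YY$, then on $W_i$,
\[
Q'Q\approx\sum_Yc_YQ'Y\approx\sum_Yc_YR'_{i(Y)}Y .
\]
This proves the claim for $j+1$.

\emph{Step 2: letting the length grow.} For each fixed $k$, take the objects of Step 1 with $j=k^2$. There is $N_k$ such that, for $N\ge N_k$, all quantities in the definition of their expressions are at most $N^{1/k}$, the fraction of $F$ outside $G$ is at most $1/k$, and the approximation errors are at most $N^{-k}$. At index $N$, use the objects for the largest $k\le\ln N$ with $N_k\le N$. This $k=k(N)$ tends to infinity. We thus obtain a filter $Q$ and expressions $R_i$ with $Q\approx R_i$ on $W_i$, in which every word is a product of $k(N)^2$ words with types of size at least $\ell$.

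\emph{Step 3: removing types of size $\ell$.} Suppose that a word $Y$ of some $R_i$ has type $I$ with $|I|=\ell$. Then all its $k^2$ factors have type $I$, so Lemma \ref{lem:rank} approximates $Y$. Let $U_I$ be the sum of the ranges of the approximating matrices, over all such words $Y$. It is thin of type $I$. Lemma \ref{lem:local}, applied to $U_I$, gives $G_I,X_I$ such that $\|(D_{G_I}-X_I)Y\|$ is negligible, uniformly in $Y$.

Let $G=\bigcap_{|I|=\ell}G_I$, and define the filter $Q^*=D_G-\sum_{|I|=\ell}D_GX_I$. For a word $Y$ as above,
\[
Q^*Y=D_G(D_{G_I}-X_I)Y-\sum_{|J|=\ell,\ J\ne I}D_GX_JY .
\]
The first term has negligible norm. The others have types $I\cup J$, of size at least $\ell+1$. If the type of $Y$ already has size at least $\ell+1$, the same is true of every word of $Q^*Y$. Dropping the negligible terms from $Q^*R_i$ proves the lemma for $\ell+1$, with the filter $Q^*Q$.
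\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dep}]
Let $W_i$ consist of the functions $e\mapsto a_{e,i}\,g(e)$ with $g$ constant on $\{i\}$-blocks. It has dimension at most one per block. No type has size $s+1$, so Lemma \ref{lem:ind} with $\ell=s+1$ gives a filter $Q=D_G+R$ with $Q\approx0$ on every $W_i$.

For $\theta\in[-1,1]^d$, the function $w(e)=\langle a_e,\theta\rangle$ is a sum of $s$ functions $w_i\in W_i$ with $\|w_i\|_2\le\sqrt N$. Hence $\|Qw\|_2$ is negligible, uniformly in $\theta$. Choose $e\in G$ and put $z_{e'}=-R(e,e')$, with $z_{e'}=0$ outside $F$. Then $z$ is supported on indices $e'<e$, and $\|z\|_1$ is moderate. Moreover,
\[
\Big\|a_e-\sum_{e'<e}z_{e'}a_{e'}\Big\|_1=\max_{\theta\in[-1,1]^d}|(Qw)(e)|
\]
is negligible. For large $N$, this contradicts the choice of counterexamples.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
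Put $p=D/\ba\ge1$ and fix $\delta\in(0,1/3)$. The algorithm does not depend on $\delta$.

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, every estimate computed at any level $k$ satisfies $|\hat u(\mathcal A)-u(\mathcal A)|\le\epsilon_k$.
\end{lemma}
\begin{proof}
For each task $t$ and level $k\le K+1$, draw an independent copy $\xi_{t,k}$ of the quality vector of task $t$. Use $\xi_{t,k}$ if the task stops at level $k$. The level and the decision are determined by earlier feedback, so this does not change the law of the process.

Fix $k\le K$. Whether a task reaches level $k$, and with which set $\mathcal S$, depends only on the data of lower levels. Whether it stops there, and with which decision, depends in addition on the earlier decisions in $\Psi_k$, but not on their feedback. By induction on $t$, the sets $\Psi_1,\dots,\Psi_k$ and their decisions are functions of $(\xi_{t,j})_{t\le T,\,j<k}$.

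Condition on these variables. The $y^i$, $i\in\Psi_k$, are then independent with means $f(x^i)$. For each $t$ and each value of $\psi(x)$, the weights $z$ at level $k$ are deterministic. Hoeffding's inequality gives
\[
\Pr\Big\{\Big|\sum_iz_i\big(y^i-f(x^i)\big)\Big|>\beta\|z\|_2\Big\}\le2e^{-2\beta^2}=\frac1{MKT^2}.
\]
Take a union bound over $t$, $k$ and the values of $\psi$. By \eqref{eq:bias}, every estimation error is then at most the corresponding width. Estimates are computed only when the widths are at most $\epsilon_k$.
\end{proof}

Say that a list of tuples \emph{$\epsilon$-covers} $x$ if some weights $z$ on the list satisfy $\|z\|_1\le T^\delta$ and $\mathrm{bias}(x,z)\le\epsilon/2$.

\begin{lemma}\label{lem:cover}
There is a constant $C_\delta$ such that the following holds for all large $T$ and all $\epsilon\in[T^{-1/3},1]$. A list of at most $T$ tuples, none of which is $\epsilon$-covered by its predecessors, has length at most
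\[
n_\epsilon=C_\delta\,\epsilon^{-p}\,T^{(2p+BD+1)\delta}.
\]
\end{lemma}
\begin{proof}
Define $H$ by $2^{-\ba H}=\epsilon T^{-2\delta}$, so that $H\le\ba^{-1}\log_2T$. Let $g=\lceil\delta\log_2T\rceil$. For $|\bj|\le H$, obtain $\bj^+$ by rounding each entry of $\bj$ up to a multiple of $g$. For each length $b$, there are at most $s=\lceil2+1/(\ba\delta)\rceil^B$ distinct indices $\bj^+$. Let $a(x)$ be the sum of $\chi_{\bj^+}(x)$ over these distinct indices. It is a $0/1$ vector with at most $s$ nonzero entries, in dimension
\[
d\le(B+1)s\,2^{D(H+Bg)}\le C_\delta\,\epsilon^{-p}\,T^{(2p+BD)\delta}.
\]

Suppose that the list is longer than $n_\epsilon$. Apply Proposition \ref{prop:dep} with $N=T$ and $c=\delta$. It gives a member $x$ and weights $z$ on its predecessors $x^i$ with $\|z\|_1\le T^\delta$ and $\|a(x)-\sum_iz_ia(x^i)\|_1\le1/T$.

Put $\Delta_\bj=\|\chi_\bj(x)-\sum_iz_i\chi_\bj(x^i)\|_1$. If $|\bj|\le H$, each $\bj$-box is a union of $\bj^+$-boxes, so $\Delta_\bj\le\Delta_{\bj^+}\le1/T$. If $|\bj|>H$, then $2^{-\ba|\bj|}\Delta_\bj\le\epsilon T^{-2\delta}(1+T^\delta)$. Therefore
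\[
\mathrm{bias}(x,z)\le L_1^B(j_{\max}+1)^B\big(T^{-1}+2\epsilon T^{-\delta}\big)+2\zeta T^\delta .
\]
For large $T$ this is at most $\epsilon/2$, uniformly in $\epsilon\ge T^{-1/3}$. So $x$ is $\epsilon$-covered, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
For large $T$ and $\epsilon_k\ge T^{-1/3}$, we have $|\Psi_k|\le(m+\tau)\,n_{\epsilon_k}$, where $m=\lceil4\beta^2T^{2\delta}\epsilon_k^{-2}\rceil$.
\end{lemma}
\begin{proof}
Start with $m+\tau$ empty lists. Take the tasks $t\in\Psi_k$ in order, and append each to the first list that does not $\epsilon_k$-cover $x^t$. We claim that such a list always exists.

Suppose that all lists cover $x^t$. At most $\tau$ of them contain a task $i\ge t-\tau$. So $m$ of them lie within the set $\mathcal H$ used for task $t$ at level $k$. Average their weight vectors. The supports are disjoint, so the average $z$ satisfies $\beta\|z\|_2\le\beta T^\delta/\sqrt m\le\epsilon_k/2$. By convexity, $\mathrm{bias}(x^t,z)\le\epsilon_k/2$. Hence $\mathrm{width}(x^t,\mathcal H)\le\epsilon_k$, which contradicts $t\in\Psi_k$.

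Lemma \ref{lem:cover} now bounds the length of each list.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
On the event of Lemma \ref{lem:conf}, an optimal decision is never discarded, and every decision that survives level $k$ loses at most $4\epsilon_k$. A task that stops at level $k$ therefore loses at most $8(1+\eta B)\epsilon_k$, also when $k=1$. The complement of the event contributes at most $1+\eta B$ to $R(T)$.

Let
\[
\epsilon_*=\max\{T^{-1/(p+2)},\,(\tau/T)^{1/p}\}\in[T^{-1/3},1].
\]
The levels with $\epsilon_k<\epsilon_*$, which include level $K+1$, contribute $O(T\epsilon_*)$ in total. By Lemma \ref{lem:count}, each other level contributes
\[
O\Big(C_\delta\,\beta^2\,T^{(2p+BD+3)\delta}\big(\epsilon_k^{-1-p}+\tau\epsilon_k^{1-p}\big)\Big).
\]
Since $p\ge1$ and $\epsilon_k\ge\epsilon_*$, the last bracket is at most $\epsilon_*^{-1-p}+\tau\epsilon_*^{1-p}\le2T\epsilon_*$. There are $O(\log T)$ levels, and $\delta$ can be taken arbitrarily small. Thus $R(T)\le T^{1+o(1)}\epsilon_*$, which is \eqref{eq:upper}.
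\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\subsection{Instances Without a Hidden State}
This part is the standard testing argument, and it applies to every $r$. Put
\[
p_0=D/\alpha,\quad\ell=\max\{\lceil T^{2/(p_0+2)}\rceil,\tau\},\quad n=\lceil T/\ell\rceil,\quad\epsilon=c_0n^{-1/p_0},
\]
where $c_0=\min\{L/4,1/16\}$. Choose grid points $\phi_0,\dots,\phi_n\in\Phi$ at mutual distance at least $n^{-1/D}/2$. For independent uniform signs $\sigma_i$, set $\mu(\phi_0)=1/2$ and $\mu(\phi_i)=1/2+\sigma_i\epsilon$. These values obey the H\"older condition, and so does their extension
\[
\mu(\phi)=\min\Big\{1,\ \min_i\big(\mu(\phi_i)+L\|\phi-\phi_i\|_2^\alpha\big)\Big\}.
\]

Split the tasks into $n$ consecutive runs of length at most $\ell$. In run $i$, offer two SeVs with contexts $\phi_0,\phi_i$ and budget one. Since $\eta\le1/4$, every nonoptimal decision loses at least $\epsilon$.

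Fix a task in run $i$ and all signs except $\sigma_i$. If $\ell=\tau$, no feedback from the run has arrived, so the history does not depend on $\sigma_i$. Otherwise, the Kullback--Leibler divergence between the two laws of the history is at most $16\ell\epsilon^2\le128c_0^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In both cases the decision is nonoptimal with probability at least $1/4$, on average over $\sigma_i$. Since $n\le2T/\ell$, some choice of signs gives
\[
R(T)\ge\frac{T\epsilon}4\ge\frac{c_0}8\,T\,(\ell/T)^{1/p_0}\ge\frac{c_0}8\max\Big\{T^{\frac{\alpha+D}{2\alpha+D}},\ T^{1-\alpha/D}\tau^{\alpha/D}\Big\}.
\]

\subsection{Instances with a Rare Rough State}
It remains to prove the first term of the bound when $r<B$, in which case $B\ge2$. We may give the policy its feedback without delay. The instances use the parity construction of \cite{SJR}. Put
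\[
m=\lceil T^{1/(2\alpha r+BD)}\rceil,\quad n=m^D,\quad\epsilon=c_1m^{-\alpha r},\quad c_1=\min\{(L/2)^r,B^{-B/2}\}\le\tfrac12 .
\]
Let $\phi_1,\dots,\phi_n$ be the centers of the hypercubes of side $1/m$. Every task has budget $B$ and one SeV at each center. The functions
\[
g_i(\phi)=\max\{0,\,1-(2m\|\phi-\phi_i\|_2)^\alpha\}
\]
are nonzero on disjoint sets and have H\"older constant $(2m)^\alpha$.

For each $S\subseteq\{1,\dots,n\}$ of size $B$, define an instance $\mathbb P_S$ as follows. With probability $1-\epsilon$, the hidden state has $\mu\equiv1/2$. With probability $\epsilon$, it has $\mu=\frac12+\frac12\sum_i\sigma_ig_i$, where $\sigma$ is uniform among the sign vectors with an odd number of positive entries in $S$. Assumption \ref{ass} holds because $\epsilon^{1/r}(2m)^\alpha\le L$. Let $\mathbb P_0$ be the instance in which $\mu\equiv1/2$ always.

Under $\mathbb P_S$, a feasible decision other than $S$ does not contain $S$, so its qualities are independent fair bits. For the decision $S$, each odd pattern has probability $2^{-B}(1+\epsilon)$ and each even pattern has probability $2^{-B}(1-\epsilon)$. Total failure is an even pattern. Since $1-2^{-b}-\eta b$ is increasing for $b\le B$, every decision other than $S$ loses at least $2^{-B}\epsilon$.

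Let $N_S$ be the number of times $S$ is selected. For large $T$,
\[
\binom nB\ge(n/B)^B\ge\max\{25,\ T\epsilon^2\}.
\]
Choose $S$ with $\E_0N_S\le T/\binom nB$. By the chain rule, the laws of the full history satisfy
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_S)=-\tfrac12\ln(1-\epsilon^2)\,\E_0N_S\le\epsilon^2\,\E_0N_S\le1 .
\]
Pinsker's inequality gives $\E_SN_S\le T/25+T/\sqrt2\le3T/4$. Hence, under $\mathbb P_S$,
\[
R(T)\ge2^{-B-2}\epsilon T=\Omega\Big(T^{1-\frac{\alpha r}{2\alpha r+BD}}\Big)=\Omega\Big(T^{\frac{\ba+D}{2\ba+D}}\Big). \tag*{\qedsymbol}
\]

\end{document}
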